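# A barrier for Newton path-following with prescribed damping in planar minimum effort control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuation in the regularization parameter $\beta$ for the semi-smooth Newton method of Clason, Ito and Kunisch for elliptic minimum effort problems. Each stage starts from the exact solution of the previous one and multiplies $\beta$ by a factor in $[q_0,1)$, with $q_0>0$ given. Let the operator be planar and $H^2$-regular with smooth coefficients. Let the Newton steps be damped by a constant in $(0,1)$, however small, or by the factors $(k+1)/(k+2)$ proposed by these authors. We construct a target, depending on these data, for which no stage can pass a prescribed value $\bar\beta$: however short the stage, the iteration does not converge. For full steps we prove the same for all stages except those ending quadratically close to $\bar\beta$. Among convergent damping sequences in $(0,1)$ with divergent sum, short stages succeed for all nonzero targets if and only if the limit is zero.

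**Mathematics Subject Classification.** 49M15, 49K20, 65H20.

## 1. Introduction

We are concerned with the minimum effort problem

$$
\min_{c\ge0,\;u\in L^\infty}\ \frac12\|y-z\|_{L^2}^2+\frac\alpha2c^2
\qquad\text{s.t.}\quad Ay=cu\ \text{ in }\Omega,\quad \|u\|_{L^\infty}\le1, \tag{1.1}
$$

where $\alpha>0$, $z\in L^2(\Omega)$, and $A$ is a second order elliptic operator with Dirichlet conditions. Clason, Ito and Kunisch [3] add the term $\frac{\beta c}{2}\|u\|_{L^2}^2$ to the cost. They prove that for every $\beta>0$ a semi-smooth Newton method converges locally superlinearly, with uniformly invertible Newton matrices.

Small values of $\beta$ are reached by continuation. The solution for one parameter is the initial guess for the next, and a stage that fails is repeated with a smaller decrease of $\beta$. In [3, Rem. 4.4] it is further suggested to damp the $k$th Newton step by $\tau_k=\frac{k+1}{k+2}$.

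This strategy is widely used (see [4, 6]), and it relies on the expectation that a sufficiently short stage succeeds. For smooth equations with regular Jacobians this is a classical theorem [1]. We show that in two space dimensions the local result of [3] cannot be strengthened in this way, and that prescribed damping with a positive limit does not repair it.

For constant damping in $(0,1)$, and for the sequence above, we construct a target and a value $\bar\beta$ that no stage with an exact start and a reduction factor of at least $q_0$ can pass. For full steps we exclude all such stages except those ending quadratically close to $\bar\beta$. This is enough to block the parameter update used in [3]. Moreover, the efficiency that the stopping rule of [3] is meant to estimate can be made arbitrarily low for all $\beta\ge\bar\beta$.

The closest earlier results known to us concern full steps for a fixed finite-dimensional problem. Ben Gharbia and Gilbert [2] give cycles for complementarity problems with P-matrices, and Curtis, Han and Robinson [5] give one for a strictly convex quadratic program in three variables. For $\tau_k\equiv1$, our model problem has a three-cycle of this known kind. Growth of iteration counts under mesh refinement is studied in [8]. On the positive side, tracking results for nonsmooth paths assume uniform semi-smoothness [9] or a known admissible step length [7], and a line search on the dual functional gives global convergence for strongly convex control problems [10]. What is needed here is an oscillation that survives arbitrarily small damping factors and is reached from the solution path, whatever the position of $\bar\beta$ within the stage.

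Section 2 states the main result. Section 3 treats a model problem in the plane, two copies of which are embedded into (1.1) in Section 4. Section 5 draws the consequences for continuation and shows that the limit zero must be excluded.

## 2. Optimality system and damped Newton method

Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and $V=H^2(\Omega)\cap H_0^1(\Omega)$. We assume throughout that $A$ is uniformly elliptic with coefficients in $C^\infty(\overline\Omega)$, and that $A,A^*:V\to L^2(\Omega)$ are isomorphisms. This covers the convection-diffusion operator on the square used in [3]. We set $\|v\|_V=\|A^*v\|_{L^2}$ and equip $X=V\times\mathbb R$ with the norm $\|(v,\gamma)\|^2=\|v\|_V^2+\alpha\gamma^2$.

Let $\operatorname{sign}_\beta(t)=\max(-1,\min(1,t/\beta))$ and $H_\beta(p)=\int_\Omega\int_0^{p(x)}\operatorname{sign}_\beta(t)\,dt\,dx$. For $z\ne0$, every minimizer of the regularized problem has $c_\beta>0$, since the cost has a negative $c$-derivative at $c=0$ when $u$ is a small positive multiple of $A^{-*}z$. By [3, Sect. 3], a minimizer exists and satisfies $u_\beta=\operatorname{sign}_\beta(p_\beta)$, where $\mathbf x_\beta=(p_\beta,c_\beta)$ is a zero of

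$$
T_\beta(p,c)=\big(AA^*p+c\operatorname{sign}_\beta(p)-Az,\ \ \alpha c-H_\beta(p)\big)\in X^*.
$$

Here $AA^*p-Az$ stands for $v\mapsto\langle A^*p-z,A^*v\rangle$. The solution of (1.1) is denoted by $(u^*,c^*)$.

Let $D_\beta(p,\tilde p)=H_\beta(p)-H_\beta(\tilde p)-\langle\operatorname{sign}_\beta(\tilde p),p-\tilde p\rangle$, which has a nonnegative integrand. Direct computation gives

$$
\langle T_\beta(\mathbf x)-T_\beta(\tilde{\mathbf x}),\mathbf x-\tilde{\mathbf x}\rangle
=\|\mathbf x-\tilde{\mathbf x}\|^2+c\,D_\beta(\tilde p,p)+\tilde c\,D_\beta(p,\tilde p). \tag{2.1}
$$

Thus $T_\beta$ is strongly monotone on $\{c\ge0\}$, and $\mathbf x_\beta$ is unique for all $\alpha,\beta>0$.

With $u=\operatorname{sign}_\beta(p)$ and the inactive set $\mathcal I=\{|p|\le\beta\}$, the Newton derivative is

$$
M_\beta(\mathbf x)(v,\gamma)=\Big(AA^*v+\tfrac c\beta1_{\mathcal I}v+\gamma u,\ \ \alpha\gamma-\langle u,v\rangle\Big).
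$$

For $c\ge0$ it is coercive and $\|M_\beta(\mathbf x)^{-1}\|\le1$. We write $\mathcal N_\beta(\mathbf x)=\mathbf x-M_\beta(\mathbf x)^{-1}T_\beta(\mathbf x)$ for the full step. Given step sizes $\tau_k\in(0,1]$, the *stage* from $\beta'$ to $\beta$ is the iteration

$$
\mathbf x^0=\mathbf x_{\beta'},\qquad \mathbf x^{k+1}=(1-\tau_k)\mathbf x^k+\tau_k\,\mathcal N_\beta(\mathbf x^k). \tag{2.2}
$$

It *succeeds* if $\mathbf x^k\to\mathbf x_\beta$. Finally, let $\sigma_k=\prod_{j<k}(1-\tau_j)$.

**Theorem 2.1.** *Let $\alpha,\bar\beta>0$ and $q_0,\eta\in(0,1)$. Let $\tau_k\to\tau>0$, where either $0<\tau_k<1$ for all $k$ or $\tau_k=1$ for all $k$. Then there is a nonzero target $z\in V$, with $Az$ Lipschitz continuous, that has the following properties.*

*(i) Let $q_0\beta'\le\beta<\bar\beta\le\beta'$, and assume that at least one of the conditions*

$$
\text{(a)}\quad \tau_k<1\text{ for all }k\ \text{ and }\ \sum_k\frac{\sigma_k}{1-\tau_k}<\infty,
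\qquad\quad
\text{(b)}\quad \bar\beta(\bar\beta-\beta)\ge\eta(\beta'-\bar\beta)^2
$$

*holds. Then the iterates (2.2) are well defined and bounded, but they do not converge.*

*(ii) For all $\beta\ge\bar\beta$ we have $c_\beta\|u_\beta\|_{L^2}^2\le\eta\,c^*\|u^*\|_{L^2}^2$.*

Condition (a) places no restriction on the stage. It holds whenever $\tau<1$, and also for $\tau_k=\frac{k+1}{k+2}$, where $\sigma_k=1/(k+1)!$.

## 3. Model problem

### 3.1. A damped iteration in the plane

Fix $\tau\in(0,1]$. For $R\ge5$ and $\xi\in\mathbb R^2$, let $w_i(\xi)=n_i\cdot\xi-h_i$, where $n_i=(t_i,1-t_i)$ and

$$
(t_1,t_2,t_3)=(0,R^{-2},2),\qquad (h_1,h_2,h_3)=\big(1,\ 1-R^{-1}-R^{-2},\ -5(1+\tau)\big).
$$

For weights $m_i>0$ and $\chi\in[0,1]^3$, define

$$
N(\chi)=\operatorname*{argmin}_{\xi\in\mathbb R^2}\ |\xi|^2+\sum_{i=1}^3\chi_im_iw_i(\xi)^2 .
$$

If $\chi$ indicates which $w_i(\xi)$ are negative, then $N(\chi)$ is the Newton iterate from $\xi$ for minimizing $|\xi|^2+\sum_i m_i\min(w_i(\xi),0)^2$. Fractional values of $\chi_i$ will correspond to partly active subsets of $\Omega$. We set

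$$
B=\{\xi:\ |\xi|\le5,\ \ \xi_2\le1-\tau^2/10,\ \ w_3(\xi)\ge\tau\}.
$$

**Lemma 3.1.** *There are $R,m_1,m_2,m_3$ and $\nu\in(0,\tau/10)$ with the following property. Let $\xi^0\in B$ and*

$$
\xi^{k+1}=(1-\tau_k)\xi^k+\tau_kN(\chi^k), \tag{3.1}
$$

*where $\tau_k\in(0,1]$, $|\tau_k-\tau|\le\nu$, and $\chi^k\in[0,1]^3$ satisfies*

$$
\chi_i^k=1\ \text{ if }w_i(\xi^k)<-\nu,\qquad \chi_i^k=0\ \text{ if }w_i(\xi^k)>\nu. \tag{3.2}
$$

*Then each of the inequalities $w_3(\xi^k)\ge\tau$ and $w_3(\xi^k)\le-\tau$ holds for infinitely many $k$.*

*Proof.* It suffices to show that $w_3(\xi^1)\le-\tau$ and that the iteration returns to $B$. We take $m_1=m_2=m$ and choose $R,m,m_3,\nu$ in this order.

Let $P_{ij}$ be the intersection of the lines $\{w_i=0\}$ and $\{w_j=0\}$, and let $P_0$ be the point of $\{w_3=0\}$ closest to the origin. Then

$$
P_{12}=(-R,1),\qquad P_{13}=(-2-\tfrac52\tau,\,1),\qquad P_0=(1+\tau)(-2,1),
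$$

and $w_1(P_0)$, $w_2(P_0)$ and $w_2(P_{13})$ are positive.

For large $R$, both $w_1$ and $w_2$ are negative on the compact set $B$, so $\chi^0=(1,1,0)$ for small $\nu$. Moreover, $N(1,1,0)\to P_{12}$ as $m\to\infty$. For large $m$ and $\nu\le1/R$ we therefore have

$$
w_3(\xi^1)=-2\tau R+O(1) \tag{3.3}
$$

with an absolute constant. In particular, $w_3(\xi^1)\le-\tau$ for large $R$.

*Case $\tau=1$.* Take $m_3=m$. If $\chi$ is the indicator of $\{i,j\}$, then $N=N(\chi)$ satisfies $N=-mw_i(N)n_i-mw_j(N)n_j$ and tends to $P_{ij}$ as $m\to\infty$. Now

$$
P_{12}=(R^3-R+1)n_1-R^3n_2,\qquad P_{13}=-\tfrac54n_1-\tfrac94n_3 .
$$

For large $m$, the signs of $(w_1,w_2,w_3)$ are hence $(-,+,-)$ at $N(1,1,0)$ and $(+,+,+)$ at $N(1,0,1)$. Since $N(0)=0$ is an interior point of $B$, we obtain $\xi^3\in B$ for small $\nu$.

*Case $\tau<1$.* Let $\theta=1-\tau$. By (3.3) we can fix $R$ and $m$ so that $-w_3(\xi^1)\in2\tau R\,[\theta^{1/8},\theta^{-1/8}]$. Comparison with $P_0$ shows that all $N(\chi)$, and thus all iterates, are bounded independently of $m_3$.

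If $\chi_3=1$ and $m_3\to\infty$, then $N(\chi)$ converges, uniformly in $\chi_1,\chi_2$, to the minimizer on the line $\{w_3=0\}$. This minimizer is a convex combination of $P_0$, $P_{13}$ and $P_{23}$. The weight of $P_0$ has a positive lower bound, and the weight of $P_{23}$ vanishes if $\chi_2=0$. Hence there is $b>0$ such that, for all large $m_3$,

$$
w_2(N(\chi))\ge b\ \text{ if }\chi_3=1,\qquad w_1(N(\chi))\ge b\ \text{ if }\chi_3=1,\ \chi_2=0 .
$$

Let $\nu<b/2$. As long as $\chi_3^k=1$, the iterates therefore reach and keep $w_2\ge b/2$, and afterwards reach and keep $w_1\ge b/2$. Both inequalities hold from an index $K$ on that does not depend on $m_3$ or $\nu$.

Since $w_3(N(\chi))\to0$ for $\chi_3=1$, induction gives $w_3(\xi^k)=\theta^{k-1}w_3(\xi^1)+o(1)$ for $1\le k\le K$ as $m_3\to\infty$ and $\nu\to0$. Thus $\chi_3^k=1$ does hold for these $k$, and

$$
-w_3(\xi^K)\in\Gamma\,[\theta^{1/4},\theta^{-1/4}],\qquad \Gamma=2\tau R\,\theta^{K-1}.
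$$

From now on $\chi^k=(0,0,1)$ as long as $w_3(\xi^k)<-\nu$. We have $N(0,0,1)=\frac{5m_3}{1+5m_3}P_0$, where $w_3$ takes the value $\frac{5(1+\tau)}{1+5m_3}$. We choose $m_3$ so that this value equals $\Gamma\theta^{J-1/2}$ for a large integer $J$. With constant step size $\tau$ we then find

$$
w_3(\xi^{K+j})=\Gamma\theta^{J-1/2}(1-\theta^j)+\theta^jw_3(\xi^K)\quad
\begin{cases}\le\Gamma(\theta^{J-1/2}-\theta^{J-3/4})<0,& j<J,\\[2pt]
\ge\Gamma\theta^{J-1/2}(1-\theta^J-\theta^{1/4})>0,& j=J.\end{cases}
$$

These finitely many bounds are uniform in $\xi^0$. For small $\nu$, the actual values are therefore below $-\nu$ for $j<J$ and above $\nu$ for $j=J$. Hence $\chi^{K+J}=0$, and $\xi^{K+J+1}$ is as close to $\theta P_0$ as we wish if $J$ is large and $\nu$ is small. The point $\theta P_0$ has second coordinate $1-\tau^2$ and $w_3(\theta P_0)=5\tau(1+\tau)$, so it lies in the interior of $B$. ∎

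These parameters are fixed from now on.

### 3.2. Realization by affine functions

Let $\kappa>0$ be small. We use two copies $l=1,2$ of the model, with scales $\kappa_1=\kappa$ and $\kappa_2=(1-\tau/2)\kappa$. Copy $l$ consists of seven weighted points of $\mathbb R^2$:

- three *contacts* $a_{l,i}=(t_i,\,1+\kappa_lh_i)$ with weights $m_i$;
- four *anchors* $\big(\frac12\pm(8m_0)^{-1/2},\,\pm\frac{q_0}2\big)$, each with weight $m_0=\frac12+2q_0^{-2}$.

For an affine function $Y$ on $\mathbb R^2$, let

$$
Q(Y)=m_0\sum_{\text{anchors }a}Y(a)^2=4m_0Y(\tfrac12,0)^2+\tfrac12(\partial_1Y)^2+m_0q_0^2(\partial_2Y)^2 ,
$$

and let $Y_l^\chi$ be the affine function minimizing

$$
Q(Y)+\sum_{i=1}^3\chi_im_i\big(Y(a_{l,i})-h_i\big)^2. \tag{3.4}
$$

If $\xi=(Y(1,1),Y(0,1))$ is prescribed, then $Y(t_i,1)=n_i\cdot\xi$, and the minimum of $Q$ is $\frac12(\xi_1+\xi_2)^2+\frac12(\xi_1-\xi_2)^2=|\xi|^2$. For $\kappa=0$, (3.4) thus reduces to the problem defining $N(\chi)$. Since $Q$ is positive definite, it follows that, uniformly in $\chi$,

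$$
|Y_l^\chi|\le C,\qquad Y_l^\chi(a_{l,i})=n_i\cdot N(\chi)+O(\kappa). \tag{3.5}
$$

Here $|\cdot|$ is a fixed norm on affine functions, or on pairs of them. We also write $g(a)=a_2$.

## 4. Construction of the barrier

Multiplying $z$ and $\beta$ by the same positive number multiplies all solutions $(p,c)$ and all iterates by it. We may therefore assume $\bar\beta=1$. In this section $\kappa$ is sufficiently small. The constants $C$ and those in $O(\cdot)$ may depend on the data of Theorem 2.1. They do not depend on $\kappa,\beta,\beta',k$ or on any quantity chosen after $\kappa$.

### 4.1. The target

Fix a disc $D\Subset\Omega$ with $|D|\le\eta|\Omega|/8$ and distinct points $o_1,o_2\in D$, and let $G=\Omega\setminus\overline D$. Set

$$
L=\kappa^{-8},\qquad\rho=e^{-L},\qquad\lambda=\rho/\kappa^2\le\kappa^2 .
$$

For each point $a$ of copy $l$, let $B_{l,a}$ be the disc with center $o_l+\rho a$ and radius $\kappa^2\rho$. These fourteen discs are disjoint.

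Let $\bar c$ be large and $d\mu=\lambda^2\bar c\,dx$. Let $W_{l,a}$ be the disc concentric with $B_{l,a}$ whose $\mu$-measure is the weight of $a$. We call these the contact and anchor discs. We require that $\min(\bar c,\alpha\bar c/|\Omega|)\ge\lambda^{-2}$ and that their radii are less than $\kappa^2\rho/2$. With $S$ the union of $G$ and the anchor discs, define

$$
\|(v,\gamma)\|_\kappa^2=\lambda^2\|(v,\gamma)\|^2+\int_Sv^2\,d\mu,\qquad \|v\|_\kappa=\|(v,0)\|_\kappa .
$$

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[1,\infty)$ and $\psi'>0$ on $(0,1)$. For a pair $E=(E_1,E_2)$ of affine functions, put

$$
\widehat E(x)=\sum_{l=1}^2E_l\Big(\frac{x-o_l}\rho\Big)\,\psi\Big(\frac{3\log|x-o_l|}{\log\rho}-1\Big)\in C_c^\infty(D).
$$

This is the classical logarithmic cutoff from capacity theory. We write $\widehat g$ when $E=(g,g)$. The next lemma says that, in the norm $\|\cdot\|_\kappa$, functions are almost affine on each copy and affine motions cost almost no bending energy.

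**Lemma 4.1.** *If $\bar c$ is large enough, the following hold for all $E$ and all $v\in V$.*

1. *$\lambda\|\widehat E\|_V\le C\kappa^2|E|$ and $\|\widehat E\|_\kappa\le C|E|$, and $|\widehat E-E_l(a)|\le C\kappa^2|E|$ on $B_{l,a}$.*
2. *There is a pair $F$ of affine functions with $|F|\le C\|v\|_\kappa$ and $|v-F_l(a)|\le C\kappa^2\|v\|_\kappa$ on every $B_{l,a}$.*
3. *$\|v\|_{L^\infty}\le C\lambda^{-1}\|v\|_\kappa$ and $\|v\|_{L^\infty(G)}\le\kappa^2\|v\|_\kappa$.*

*Proof.* The second derivatives of $\widehat E$ vanish outside the annuli $\rho^{2/3}<|x-o_l|<\rho^{1/3}$. There they are bounded by $C|E|/(\rho L|x-o_l|)$. Hence $\|\widehat E\|_V\le C|E|/(\rho\sqrt L)$, and (1) follows.

By the Bramble–Hilbert lemma and scaling, there are affine $F_l$ with $|v(x)-F_l((x-o_l)/\rho)|\le C\rho\|v\|_V$ on a disc of radius $C\rho$ containing all $B_{l,a}$ of copy $l$. Thus $|v-F_l(a)|\le C\kappa^2(\|v\|_\kappa+|F|)$ on $B_{l,a}$. Integration over the anchor discs gives $|F|\le C\|v\|_\kappa+C\kappa^2|F|$, which proves (2).

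The embedding $V\subset C(\overline\Omega)$ gives the first part of (3). As it is compact, we also have $\|v\|_{L^\infty(G)}\le\frac12\kappa^2\lambda\|v\|_V+C_\kappa\|v\|_{L^2(G)}$. Since $\|v\|_{L^2(G)}\le(\lambda^2\bar c)^{-1/2}\|v\|_\kappa$, the second part holds for large $\bar c$. ∎

Fix such a $\bar c$. Choose $\varphi\in C_c^\infty(G)$ with

$$
\|\varphi\|_{L^\infty}\le\kappa^2,\qquad\int\varphi^2\,d\mu\le\kappa^4,\qquad|\{|AA^*\varphi|>3\bar c\}|\ge|\Omega|/2. \tag{4.1}
$$

For instance, one can take a suitable cutoff function times $j^{-3}\sin(jx_1)$ with $j$ large.

We attach an annular *collar* of width $\omega$ to the outside of each $W_{l,a}$, contained in $B_{l,a}$, and one to the inside of $\partial D$. Define $\bar p\in C_c^\infty(\Omega)$ as follows.

- It equals $1$ on the contact discs, $g(a)=\pm q_0/2$ on the anchor discs, and $\varphi$ on $G$.
- On a collar it equals $b+(\Lambda-b)\psi(d/\omega)$. Here $d$ is the distance to the circle to which the collar is attached, and $b\in\{1,\pm q_0/2,0\}$ is the value on that circle.
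- On the rest of $D$, called the *plateau*, it equals $\Lambda$.

The constant $\Lambda$ is determined by $H_1(\bar p)=\alpha\bar c$. It satisfies $\Lambda\ge\alpha\bar c/|\Omega|\ge\lambda^{-2}$ and stays bounded as $\omega\to0$.

Let $Z$ be the union of all collars, and $Z'$ the union of those not attached to a contact disc. On $Z'$ we have $\bar p\ge-\frac12$, and the level $1$ is crossed with a slope of order $1/\omega$. We can thus fix $\omega$ so small that

$$
\mu(Z)\le\kappa^2\lambda^3,\qquad
\mu\big(\{x\in Z':\ \big||\bar p(x)|-1\big|\le t\}\big)\le\kappa^2\lambda^3t\quad\text{for all }t>0. \tag{4.2}
$$

Finally, let $\bar u=\operatorname{sign}_1(\bar p)$ and

$$
z=A^*\bar p+\bar c\,A^{-1}\bar u .
$$

Then $z\in V$, the function $Az=AA^*\bar p+\bar c\bar u$ is Lipschitz continuous, and $\bar{\mathbf x}=(\bar p,\bar c)$ is the zero of $T_1$. In particular, $z\neq0$.

### 4.2. Solution path and Newton step

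**Lemma 4.2.** *Let $1\le\beta'\le1/q_0$ and $\varepsilon'=\beta'-1$. Then $\|\mathbf x_{\beta'}-\bar{\mathbf x}-(\varepsilon'\widehat g,0)\|_\kappa\le C\kappa\varepsilon'$.*

*Proof.* Let $\tilde p=\bar p+\varepsilon'\widehat g$ and $\tilde{\mathbf x}=(\tilde p,\bar c)$. Then

$$
T_{\beta'}(\tilde{\mathbf x})=\big(\varepsilon'AA^*\widehat g+\bar c(\operatorname{sign}_{\beta'}(\tilde p)-\bar u),\ \ H_1(\bar p)-H_{\beta'}(\tilde p)\big).
$$

On the discs $W_{l,a}$ we have $\widehat g=\bar p+O(\kappa)$, and so $\tilde p/\beta'=\bar p+O(\kappa\varepsilon')$. The difference $|\operatorname{sign}_{\beta'}(\tilde p)-\bar u|$ is therefore at most $C\kappa\varepsilon'$ there. It is at most $\varepsilon'|\varphi|$ on $G$, at most $C\varepsilon'/\lambda$ on $Z$, and zero on the plateau. The second component is bounded by $C\varepsilon'(1+\|\widehat g\|_V)$. Lemma 4.1, (4.1) and (4.2) now yield

$$
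\lambda^2|\langle T_{\beta'}(\tilde{\mathbf x}),\mathbf y\rangle|\le C\kappa\varepsilon'\|\mathbf y\|_\kappa\qquad\text{for all }\mathbf y\in X .
$$

On $S$ we have $|\tilde p|\le\frac34\beta'$. By Lemma 4.1 there is $r_0>0$, independent of $\kappa$, such that $|\tilde p+v|\le\beta'$ on $S$ whenever $\|v\|_\kappa\le r_0$.

Let $\mathbf y=\mathbf x_{\beta'}-\tilde{\mathbf x}$, which we may assume to be nonzero, and let $\vartheta=\min(1,r_0/\|\mathbf y\|_\kappa)$. Monotonicity gives $\langle T_{\beta'}(\tilde{\mathbf x}+\vartheta\mathbf y),\mathbf y\rangle\le0$. We apply (2.1) to $\tilde{\mathbf x}+\vartheta\mathbf y$ and $\tilde{\mathbf x}$. The integrand of its last term is quadratic on $S$, so

$$
\tfrac{q_0}2\|\vartheta\mathbf y\|_\kappa^2\le-\lambda^2\langle T_{\beta'}(\tilde{\mathbf x}),\vartheta\mathbf y\rangle\le C\kappa\varepsilon'\|\vartheta\mathbf y\|_\kappa .
$$

For small $\kappa$ this forces $\vartheta=1$, and the claim follows. ∎

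Below the barrier, a full Newton step is described by (3.4). The proof is a residual estimate, which we defer to Appendix A.

**Lemma 4.3.** *Let $q_0\le\beta<1$ and $\varepsilon=1-\beta$. Let $\mathbf x=(p,c)=\bar{\mathbf x}+(e,\gamma)$ with $r=\|(e,\gamma)\|_\kappa\le1/\kappa$. Assume that $|p|\le\beta$ on the anchor discs, and that $e+\varepsilon\ge-q_0\varepsilon$ on $B_{l,a}$ for all contacts $a$.*

*Let $\chi_{l,i}$ be the fraction of the area of $W_{l,a_{l,i}}$ that belongs to $\mathcal I$, and let $E_l=\varepsilon(\kappa_lY_l^{\chi_l}-g)$. Then $c>0$ and*

$$
\|\mathcal N_\beta(\mathbf x)-\bar{\mathbf x}-(\widehat E,0)\|_\kappa\le C\kappa^2(\varepsilon+r^2).
$$

### 4.3. Proof of Theorem 2.1

*Step 1: reduction to the model.* Let $\varepsilon=1-\beta$ and $\varepsilon'=\beta'-1$, and note that $q_0\le\beta<1\le\beta'\le1/q_0$. Let $\chi_l^k$ be the inactive fractions of $p^k$, and set

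$$
s_{l,k}=\frac{\sigma_k(\varepsilon+\varepsilon')}{\varepsilon\kappa_l}.
$$

Define $\xi_l^k$ by (3.1) with these $\chi_l^k$ and with $\xi_l^0=s_{l,0}(1,1)$. Define also

$$
Y_l^0=0,\qquad Y_l^{k+1}=(1-\tau_k)Y_l^k+\tau_kY_l^{\chi_l^k},\qquad E_l^k=\varepsilon\big(\kappa_lY_l^k-(1-\sigma_k)g\big),
$$

and define $\mathbf r^k$ by

$$
\mathbf x^k-\bar{\mathbf x}=\sigma_k(\mathbf x^0-\bar{\mathbf x})+(\widehat{E^k},0)+\mathbf r^k. \tag{4.3}
$$

By (3.5) and Lemmas 4.1 and 4.2, there is $C_0$ such that the first two terms on the right together have $\kappa$-norm at most $(C_0-1)(\varepsilon+\sigma_k\varepsilon')$. We show by induction that

$$
\|\mathbf x^k-\bar{\mathbf x}\|_\kappa\le C_0(\varepsilon+\sigma_k\varepsilon')
$$

and that Lemma 4.3 applies to $\mathbf x^k$.

Suppose this is true for all $j<k$. Since $\mathbf r^0=0$, Lemma 4.3 gives

$$
\|\mathbf r^k\|_\kappa\le C\kappa^2\sum_{j<k}\Big(\tau_j\prod_{j<i<k}(1-\tau_i)\Big)\big(\varepsilon+\sigma_j^2\varepsilon'^2\big).
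$$

The weights in large parentheses add up to at most one. Under (a), the terms containing $\varepsilon'$ add up to at most $\varepsilon'^2\sigma_k\sum_j\sigma_j/(1-\tau_j)$. Under (b), they add up to at most $\varepsilon/\eta$. In both cases

$$
\|\mathbf r^k\|_\kappa\le C\kappa^2(\varepsilon+\sigma_k\varepsilon'),
$$

which gives the norm bound for small $\kappa$.

We now evaluate (4.3) by Lemmas 4.1 and 4.2. On an anchor disc,

$$
p^k=\big(\sigma_k\beta'+(1-\sigma_k)\beta\big)g(a)+O(\kappa),\qquad\text{so}\qquad|p^k|\le\beta/2+C\kappa\le\beta .
$$

For a contact $a=a_{l,i}$ we have

$$
E_l^k(a)+\varepsilon=\sigma_k\varepsilon g(a)+\varepsilon\kappa_l\big(Y_l^k(a)-h_i\big),\qquad Y_l^k(a)=n_i\cdot\xi_l^k-s_{l,k}+O(\kappa),
$$

where the second relation follows from (3.5). Hence, on $B_{l,a}$,

$$
\frac{p^k-\bar p+\varepsilon}{\varepsilon\kappa_l}=w_i(\xi_l^k)+O\big(\kappa(1+s_{l,k})\big). \tag{4.4}
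$$

Since $w_i(\xi_l^k)\ge s_{l,k}-C$, it follows that $p^k-\bar p+\varepsilon\ge-C\kappa\varepsilon\ge-q_0\varepsilon$. This completes the induction.

On the contact disc itself, $p^k>0$ and the numerator in (4.4) equals $p^k-\beta$. Its sign therefore decides whether a point is active.

*Step 2: one of the two copies oscillates.* We have $s_{l,0}\ge1/\kappa$, and $s_{l,k}$ decreases to zero. Moreover,

$$
|\tau_k-\tau|\le\nu\quad\text{whenever }s_{l,k}\le2. \tag{4.5}
$$

This is trivial for full steps. Otherwise all $\sigma_k$ are positive, and $\sigma_k\le2\kappa$ forces $k$ to be large when $\kappa$ is small.

At least one of the sequences $(s_{1,k})_k$ and $(s_{2,k})_k$ avoids the interval $[1-\frac\tau{10},1+\frac\tau{10}]$. Indeed, if both $s_{1,k}$ and $s_{2,j}$ belonged to it, then

$$
\frac{\sigma_j}{\sigma_k}=\Big(1-\frac\tau2\Big)\frac{s_{2,j}}{s_{1,k}}\in\Big[1-\frac{7\tau}{10},\,1\Big).
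$$

This implies $j>k$, and then (4.5) gives $\sigma_j/\sigma_k\le1-\tau_k\le1-\frac{9\tau}{10}$, a contradiction.

Fix a copy $l$ whose sequence avoids the interval. If $\xi_l^k=s_{l,k}(1,1)$ with $s_{l,k}>1+\frac\tau{10}$, then $w_i(\xi_l^k)\ge s_{l,k}-1$ exceeds the error in (4.4). Thus $\chi_l^k=0$ and $\xi_l^{k+1}=s_{l,k+1}(1,1)$. At the first index with $s_{l,k}<1-\frac\tau{10}$ we therefore have $\xi_l^k=s_{l,k}(1,1)\in B$.

From this index on, the error in (4.4) is less than $\nu$, so (3.2) holds. By (4.5), Lemma 3.1 applies. On the third contact disc, each of the inequalities

$$
p^k-\beta\ge\tfrac12\tau\kappa_l\varepsilon\qquad\text{and}\qquad p^k-\beta\le-\tfrac12\tau\kappa_l\varepsilon
$$

then holds for infinitely many $k$. This proves (i).

*Step 3: efficiency.* By optimality of $(\bar u,\bar c)$ for $\beta=1$, its cost in (1.1) exceeds the minimum by at most $\frac12c^*|\Omega|$. In the variables $(cu,c)$, problem (1.1) is convex, and its cost is strongly convex in $c$ with modulus $\alpha$. Hence $\alpha(\bar c-c^*)^2\le c^*|\Omega|$. Since $\alpha\bar c/|\Omega|\ge\lambda^{-2}$, this gives $\bar c/2\le c^*\le2\bar c$.

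By [3, Sect. 2] there is $p^*\in V$ with $AA^*p^*+c^*u^*=Az$ and $|u^*|=1$ where $p^*\ne0$. Interior regularity gives $p^*\in H^4_{\rm loc}$. Hence $AA^*p^*=0$, and so $|Az|\le2\bar c$, almost everywhere on $\{p^*=0\}$. By (4.1), $|Az|>2\bar c$ on at least half of $\Omega$. Consequently,

$$
c^*\|u^*\|_{L^2}^2\ge\bar c\,|\Omega|/4,\qquad\text{while}\qquad\bar c\|\bar u\|_{L^2}^2\le\bar c(|D|+\kappa^4)\le\eta\,\bar c\,|\Omega|/4 .
$$

The function $\beta\mapsto c_\beta\|u_\beta\|_{L^2}^2$ is nonincreasing by [3, Lem. 3.4], and (ii) follows. ∎

## 5. Continuation strategy

We consider continuation from $\beta_0$ in which a stage is accepted only if it succeeds. Under condition (a), Theorem 2.1 blocks every rule that selects reduction factors in $[q_0,1)$. The rule used in the experiments of [3] starts with $q=q_0$, keeps $q$ after a success, and replaces it by $\sqrt q$ after a failure. For this rule, condition (a) is not needed.

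**Corollary 5.1.** *Let $\beta_0>0$, and let $\alpha,q_0,\eta,(\tau_k)$ be as in Theorem 2.1, full steps included. There is a target for which this rule accepts no parameter below $\beta_0q_0^{1/3}$. Every accepted parameter satisfies $c_\beta\|u_\beta\|_{L^2}^2\le\eta\,c^*\|u^*\|_{L^2}^2$.*

*Proof.* We may assume $\eta\le q_0^3/2$ and, by scaling, $\bar\beta:=\beta_0q_0^{1/3}=1$. Every stage leads from $\beta'=\beta_0q_0^{j/2^m}$ to $\beta=\beta_0q_0^{(j+1)/2^m}$ for some integers $j,m\ge0$. The fractional part of $2^m/3$ is $\frac13$ or $\frac23$. A stage that crosses $\bar\beta$ therefore satisfies $\log(1/\beta)\ge\frac12\log\beta'$, and hence

$$
1-\beta\ge q_0\log(1/\beta)\ge\tfrac12q_0^2(\beta'-1)\ge\tfrac12q_0^3(\beta'-1)^2 .
$$

Thus (b) holds, and the stage fails. ∎

For this target, the model function criterion of [3, Sect. 4.2] either is never met or is met at a true efficiency of at most $\eta$. We next identify two situations in which there is no barrier.

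**Proposition 5.2.** *Let $z\ne0$ and $0<\beta_-<\beta_+$, and let $\tau_k\in(0,1]$ with $\sum_k\tau_k=\infty$. Assume that either*

1. *$\tau_k\to0$, or*
2. *$\{|p_\beta|=\beta\}$ is a null set for every $\beta\in[\beta_-,\beta_+]$.*

*Then there is $h>0$ such that every stage with $\beta,\beta'\in[\beta_-,\beta_+]$ and $|\beta-\beta'|\le h$ succeeds.*

*Proof.* By (2.1), $\|\mathbf x_\beta\|\le\|z\|_{L^2}$ and $\|\mathbf x_\beta-\mathbf x_{\beta'}\|\le\|T_\beta(\mathbf x_{\beta'})\|_{X^*}\le C|\beta-\beta'|$. It therefore suffices to find a radius of convergence independent of $\beta$. On balls of a fixed radius about $\mathbf x_\beta$ we have $c>0$ and

$$
\|\mathcal N_\beta(\mathbf x)-\mathbf x\|\le C\|\mathbf x-\mathbf x_\beta\|. \tag{5.1}
$$

(1) The functional $\Phi(p)=\frac12\|A^*p-z\|_{L^2}^2+\frac1{2\alpha}H_\beta(p)^2$ is strongly convex with minimizer $p_\beta$, and $\Phi'$ is Lipschitz on bounded sets. Eliminating $\delta c$ from the Newton system gives

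$$
\Big(AA^*+\tfrac c\beta1_{\mathcal I}+\tfrac1\alpha\,u\otimes u\Big)\delta p=-\Phi'(p).
$$

The operator on the left is symmetric, and it is uniformly bounded and coercive in the ball. By the descent lemma there are $k_0$ and $C$, independent of $\beta$, such that for $k\ge k_0$ and $\mathbf x^k$ in the ball,

$$
\Phi(p^{k+1})-\Phi(p_\beta)\le(1-\tau_k/C)\big(\Phi(p^k)-\Phi(p_\beta)\big).
$$

The second Newton equation gives

$$
|c^{k+1}-c_\beta|\le(1-\tau_k)|c^k-c_\beta|+C\tau_k\|p^k-p_\beta\|_V .
$$

By (5.1), the first $k_0$ steps enlarge the error by at most a fixed factor. By the last two inequalities, so do all later steps together. For a small initial error the iterates thus remain in the ball, and $\sum_k\tau_k=\infty$ implies convergence.

(2) By dominated convergence and $V\subset L^\infty(\Omega)$, the map $(\beta,\mathbf x)\mapsto M_\beta(\mathbf x)$ is continuous in operator norm at each point of the compact solution path. Furthermore,

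$$
T_\beta(\mathbf x)=\int_0^1M_\beta\big(\mathbf x_\beta+t(\mathbf x-\mathbf x_\beta)\big)(\mathbf x-\mathbf x_\beta)\,dt .
$$

Hence $\|\mathcal N_\beta(\mathbf x)-\mathbf x_\beta\|\le\frac12\|\mathbf x-\mathbf x_\beta\|$ on balls of a uniform radius. There each step multiplies the error by at most $1-\tau_k/2$. ∎

Combining case (1) with Theorem 2.1 for $\beta'=\bar\beta$, where (b) always holds, we obtain the following characterization.

**Corollary 5.3.** *Let $(\tau_k)\subset(0,1)$ be convergent with $\sum_k\tau_k=\infty$. Then the conclusion of Proposition 5.2 holds for all $z\ne0$ and all intervals $[\beta_-,\beta_+]$ if and only if $\tau_k\to0$.*

When $\tau_k\to0$, (5.1) shows that the quotients of successive errors tend to one, unless an iterate hits the solution exactly. Linear convergence is then lost.

**Remark 5.4.** Case (2) covers the examples of [3] in which the control acts on all of $\Omega$. There $A$ has constant coefficients and no zero order term, and $z$ is locally constant outside a closed null set. Outside that set $p_\beta\in H^4_{\rm loc}$, so $AA^*p_\beta=0$ almost everywhere on $\{|p_\beta|=\beta\}$. If this level set had positive measure, the optimality system would give $c_\beta=0$, which is impossible.

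## 6. Conclusion

In two dimensions, the radius of convergence in [3, Thm. 4.2] need not be locally uniform in $\beta$. For the target constructed for full steps it is $O(\bar\beta-\beta)$ as $\beta\uparrow\bar\beta$, although the path is Lipschitz continuous and the Newton matrices are uniformly invertible. Prescribed damping factors in $(0,1)$ with a positive limit do not remove this obstruction.

The target depends on the damping sequence and has very fine spatial scales, so the result is a worst-case statement in function space. It does not cover line searches or predictors. Nor does it cover stages that are accepted with a fixed tolerance, since the amplitude of the oscillation is proportional to $\bar\beta-\beta$. For full steps, we have not decided the stages excluded by condition (b).

## Appendix A. Proof of Lemma 4.3

By Lemma 4.1, $\|e\|_{L^\infty}+|\gamma|\le Cr/\lambda\le C\kappa\lambda^{-2}$, and $|p|\le\kappa^2+\kappa$ on $G$. Thus $p>\beta$ on the plateau, $\bar c/2\le c\le2\bar c$, and $S\subset\mathcal I$. It follows that

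$$
\lambda^2\langle M_\beta(\mathbf x)\mathbf y,\mathbf y\rangle\ge\tfrac12\|\mathbf y\|_\kappa^2\qquad\text{for all }\mathbf y\in X. \tag{A.1}
$$

Let $u=\operatorname{sign}_\beta(p)$, let $\ell=u+\beta^{-1}1_{\mathcal I}(\widehat E-e)$, and let $\tilde{\mathbf x}=\bar{\mathbf x}+(\widehat E,0)$. Using $T_1(\bar{\mathbf x})=0$, we find $M_\beta(\mathbf x)(\tilde{\mathbf x}-\mathcal N_\beta(\mathbf x))=(\mathcal R_1,\mathcal R_2)$ with

$$
\mathcal R_1=AA^*\widehat E-\gamma(u-\bar u)+c(\ell-\bar u),\qquad
\mathcal R_2=H_1(\bar p)-H_\beta(\bar p)+D_\beta(\bar p,p)-\langle u,\widehat E\rangle .
$$

By (A.1), it suffices to bound $\lambda|\mathcal R_2|$ and $\lambda^2|\langle\mathcal R_1,v\rangle|$, for $\|v\|_\kappa\le1$, by $C\kappa^2(\varepsilon+r^2)$. Note that $|E|\le C\varepsilon$, so that $\lambda\|\widehat E\|_V\le C\kappa^2\varepsilon$.

Let $U$ be the complement of the plateau in $\Omega$. Lemma 4.1, (4.1) and (4.2) give $\|e\|_{L^2(U)}\le C\kappa^2r$ and $\|\bar u\|_{L^2(U)}\le C\kappa^2$. We have $u=\bar u$ on the plateau and $|u-\bar u|\le(|e|+\varepsilon|\bar u|)/\beta$ on $U$. Therefore

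$$
\|u-\bar u\|_{L^2}\le C\kappa^2(r+\varepsilon),\qquad D_\beta(\bar p,p)\le\tfrac1{2\beta}\|e\|_{L^2(U)}^2\le C\kappa^4r^2 .
$$

Together with $|H_1(\bar p)-H_\beta(\bar p)|\le\varepsilon|\Omega|/2$, $\lambda\le\kappa^2$ and $\lambda|\gamma|\le Cr$, this gives the required bounds for $\mathcal R_2$ and for the first two terms of $\mathcal R_1$.

The last term of $\mathcal R_1$ contributes $\frac c{\bar c}\int(\ell-\bar u)v\,d\mu$, which we estimate region by region.

*Plateau and $G$.* The integrand vanishes on the plateau. On $G$ we have $\ell-\bar u=\varepsilon\varphi/\beta$, which contributes at most $C\kappa^2\varepsilon$ by (4.1).

*Discs.* On an anchor disc, $\ell-\bar u=(\widehat E+\varepsilon g(a))/\beta$. On a contact disc and its collar we have $p\ge\beta-q_0\varepsilon>0$. On the contact disc this gives $\ell-\bar u=1_{\mathcal I}(\widehat E+\varepsilon)/\beta$. With $F$ from Lemma 4.1(2), the integral over all discs equals

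$$
\frac\varepsilon\beta\sum_{l=1}^2\kappa_l\Big[m_0\sum_{\text{anchors }a}Y_l^{\chi_l}(a)F_l(a)+\sum_{i=1}^3\chi_{l,i}m_i\big(Y_l^{\chi_l}(a_{l,i})-h_i\big)F_l(a_{l,i})\Big]+O(\kappa^2\varepsilon).
$$

The brackets vanish by the optimality condition for (3.4).

*Collars.* The term $1_{\mathcal I}\widehat E/\beta$ is bounded by $C\varepsilon/\lambda$. It remains to consider $\ell_0=u-1_{\mathcal I}e/\beta$.

On a contact collar we have $\bar u=1$. At active points $\ell_0=1$. At inactive points $\ell_0=\bar p/\beta$ and $1\le\bar p\le\beta-e\le1+q_0\varepsilon$. Hence $|\ell_0-\bar u|\le C\varepsilon$ on these collars.

On $Z'$ we use $|\operatorname{sign}_\beta(\bar p)-\bar u|\le\varepsilon/\beta$ and $|\ell_0-\operatorname{sign}_\beta(\bar p)|\le|e|/\beta$. The latter difference vanishes unless $\big||\bar p|-1\big|\le|e|+\varepsilon$. By (4.2),

$$
\int_Z|\ell-\bar u|\,d\mu\le C\kappa^2\lambda^3\Big(\frac\varepsilon\lambda+\|e\|_{L^\infty}\big(\|e\|_{L^\infty}+\varepsilon\big)\Big)\le C\kappa^2\lambda(\varepsilon+r^2).
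$$

Since $\|v\|_{L^\infty}\le C/\lambda$, the collars contribute at most $C\kappa^2(\varepsilon+r^2)$. ∎
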